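# The Sparse Subspace Clustering Graph Is Not Universally Consistent Above Dimension Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Subspace Clustering (SSC) joins each data point to the points in its $L^1$-minimal representation, and relies on each subspace forming one connected component. Nasihatkon and Hartley proved this connectivity for generic points in dimensions 2 and 3, and found a finite counterexample in dimension 4. We show that the failure can persist for arbitrarily large random samples. In every dimension $d\ge4$, take any sign-symmetric density on the unit sphere and any finite sign-symmetric partition. Both can be changed by an arbitrarily small amount of probability mass so that the density becomes smooth and, with probability tending to one, no edge of the SSC graph crosses the partition. The same density defeats every variant that represents each point using a symmetric convex penalty and an exact or least-squares fit, provided that each point uses at most a small fixed fraction of the sample. Two consequences follow for $d\ge4$. For a Baire-generic density, the largest component of the SSC graph has $o(n)$ nodes along a subsequence of sample sizes $n$. Also, there is a distribution on three $d$-dimensional subspaces at a small fixed angle for which, with probability tending to one, no such penalty, sparse or dense, gives the correct components.

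## 1. Introduction

Motion trajectories, images of faces and other visual data often lie near a union of linear subspaces. SSC [4, 5] and its successors recover these subspaces by expressing each point in terms of the others.

Given unit vectors $x_1,\dots,x_n$, such a method solves, for each $i$, one of the problems

$$\min_c R(c)\ \ \text{s.t.}\ \ x_i=\sum_{j\ne i}c_jx_j,\qquad\text{or}\qquad \min_c\ R(c)+\frac1{2\lambda}\Big\|x_i-\sum_{j\ne i}c_jx_j\Big\|^2. \tag{1}$$

We regard the first problem as the case $\lambda=0$. Nodes $i$ and $j$ are joined whenever $c_j\ne0$. The graph is correct if its connected components are the sets of points on the individual subspaces.

SSC takes $R=\|\cdot\|_1$ and $\lambda=0$. Other choices are the Lasso [12], least squares regression [7], the elastic net [14] and the ordered weighted $L^1$ norm [9]. All these penalties are convex, and all are *symmetric*, meaning invariant under permutations and sign changes of the coefficients.

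The absence of edges between subspaces is well understood [4, 10, 12]. Connectivity within a subspace was first examined by Nasihatkon and Hartley [8]. They proved it for points in general position in dimensions 2 and 3, and refuted it in dimension 4 with points placed regularly around two great circles. They ended by asking for a variant of SSC without this defect.

Their example is finite and carefully arranged, and in [5] the failure is attributed to an unusual distribution of the data. One may therefore hope that it disappears when many points are sampled at random. For the uniform distribution, connectivity is indeed known for the nearest neighbour graph of [6]. In the other direction, it is observed in [2] that separated groups of points may be joined only by weak edges, and [11] gives a finite example that fails under adversarial noise. Neither result produces a density on which exact SSC stays disconnected. Gaps in the support are not enough, since in dimension 3 the graph is connected whatever gaps there are.

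We prove three results, each for every dimension $d\ge4$.

1. **Any partition can be forced** (Theorem 8). Any sign-symmetric density and finite sign-symmetric partition can be approximated in total variation by a $C^\infty$ density and a partition that, with probability tending to one, no SSC edge crosses. This holds simultaneously for all symmetric convex penalties and all $\lambda$, as long as each point has at most $\beta n$ neighbours, where $\beta>0$ depends on the density. It survives arbitrary perturbations of size $(\log n)^{-7}$ within the subspace.
2. **Failure is generic** (Theorem 10). For a dense $G_\delta$ set of densities in $L^1$, all positive almost everywhere, the largest SSC component has $o(n)$ nodes along a subsequence of sample sizes.
3. **Dense representations do not solve the problem** (Theorem 11). There is a distribution on three dependent subspaces, at a small fixed angle, for which with probability tending to one no symmetric convex penalty in (1) gives a correct graph. The penalty may even be chosen separately for each point, with knowledge of the true labels.

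Thus the variant asked for in [8] does not exist within this class of methods. For uniformly distributed data, the first result says that discarding an arbitrarily small fraction of the points, with probabilities depending only on position, can break a subspace into arbitrarily many pieces.

Two ideas come from earlier work. Placing parallel rings of points around disjoint great circles is the idea of the counterexample in [8]. Describing the neighbours of a point by a spherical cap goes back to the polytope picture of [3, 8] and the oracle region of [14]. The new steps are to hide almost all the probability mass behind such rings, and to replace each point of a ring by a thin crescent of which only the tips face the other classes.

## 2. Basic conventions

We write $S$ for the unit sphere of $\mathbb R^d$ and $\Pi(y)=y/\|y\|$. Densities and $L^1$ norms of functions refer to the uniform probability measure on $S$. Changing the sign of a point does not affect the graph, so we work with even densities and with *symmetric* sets, those for which $A=-A$. Connected components are those of the undirected graph.

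A *penalty* is a symmetric convex function $R:\mathbb R^{n-1}\to\mathbb R$ with $R(c)>R(0)$ for $c\ne0$. The *elastic net* with parameter $\alpha\ge0$ is $R(c)=\|c\|_1+\frac\alpha2\|c\|^2$.

A solution of (1) is *$k$-admissible* if it has at most $k$ nonzero coefficients, or if $R$ is an elastic net with $\alpha\le k$. In particular, all solutions of SSC and of the Lasso are $0$-admissible. The penalty and $\lambda\ge0$ may always depend on $i$ and on the data.

## 3. Preparation

As in [8], we absorb signs into the points. Let $X_\pm$ be the family of all points $\pm x_j$, and let $X_{-i}$ be the subfamily with $j\ne i$. A solution $c$ of (1) gives the *weights* $a(\pm x_j)=\max(\pm c_j,0)$ on $X_{-i}$. The points of positive weight are the *neighbours* of $x_i$. In this section the points need not have unit length.

**Proposition 1.** *Let $c\ne0$ solve (1). There is a vector $\nu$ with $(\nu\cdot x_j)_{j\ne i}\in\partial R(c)$ such that:*

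*(i) $x_i=\sum_y a(y)\,y+\lambda\nu$;*

*(ii) $\nu\cdot y\ge0$ for every neighbour $y$, with strict inequality for at least one;*

*(iii) if $y$ is a neighbour, $y'\in X_{-i}$ and $\nu\cdot y'>\nu\cdot y$, then $a(y')\ge a(y)$.*

*Proof.* The optimality conditions give a vector $\nu$ that satisfies (i) and for which $\sigma=(\nu\cdot x_j)_{j\neq i}$ is a subgradient at $c$. From $R(0)\ge R(c)-\sigma\cdot c$ we get $\sigma\cdot c>0$.

Every signed permutation $c'$ of $c$ has $R(c')=R(c)$, and hence $\sigma\cdot c'\le\sigma\cdot c$. Changing one sign gives $\sigma_jc_j\ge0$ for all $j$, which proves (ii).

In (iii) we have $\nu\cdot y'>0$. Thus $y'\neq -y$ and $a(-y')=0$. Exchanging the weights of $y$ and $y'$ is therefore a signed permutation, and it gives $(a(y')-a(y))(\nu\cdot y'-\nu\cdot y)\ge0$. $\square$

We call

$$x_i=\sum_{y\in X_{-i}}a(y)\,y+b\,u,\qquad a\ge0,\quad b\ge0,\quad u\in S, \tag{2}$$

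an *axial representation* with *axis* $u$ if (iii) holds with $u$ in place of $\nu$. By Proposition 1, every nonzero solution of (1) is axial, with $u=\Pi(\nu)$.

## 4. Geometric interpretation of large samples

A *coloured set* is a union $M=M_1\cup\dots\cup M_K$ of disjoint, nonempty, compact, symmetric subsets of $S$. For $u\in S$ put

$$h_M(u)=\max_{y\in M}u\cdot y.$$

The maximizers are the *contacts* of $u$. They are the points of $M$ nearest to $u$. The direction $u$ is *mixed* if it has contacts of two different colours. If $u$ is mixed and $z$ is one of its contacts, we call $(u,z)$ an *exposed pair* and $z$ an *exposed point*.

We write $M^j\to M$ if each colour class converges in the Hausdorff distance.

**Proposition 2.** *Let $M^j\to M$ and $u_j\to u$. If $y_j\in M^j$ and $h_{M^j}(u_j)-u_j\cdot y_j\to0$, then every limit point of $y_j$ is a contact of $u$ in $M$. In particular, a limit of exposed pairs of $M^j$ is an exposed pair of $M$, and the exposed pairs of $M$ form a compact set.*

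*Proof.* The first claim holds because $h_{M^j}\to h_M$ uniformly. For the second, pass to a subsequence along which two contacts of $u_j$ have fixed, different colours and converge. For compactness, take $M^j=M$. $\square$

An axial representation is *$\eta$-shallow* with respect to $M$ if every neighbour $y$ satisfies $u\cdot y\ge h_M(u)-\eta$. We will see that sparse representations in a large sample from $M$ are shallow. An edge between two colours can then arise only near an exposed point, so it suffices to control the shape of $M$ near those points.

## 5. Over-segmentation of a single subspace

### 5.1. Statement of the problem

We identify the subspace with $\mathbb R^d$ and fix the following data.

**Assumption 1.** The dimension is $d\ge4$, $f$ is an even probability density on $S$, and $P_1,\dots,P_K$ is a partition of $S$ into $K\ge2$ symmetric Borel sets of positive probability.

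Given $\varepsilon>0$, we seek a coloured set $M$ and an even $C^\infty$ probability density $g$ with support $M$ such that

$$\sum_{k=1}^K\big\|g\mathbf 1_{M_k}-f\mathbf 1_{P_k}\big\|_1<\varepsilon \tag{3}$$

and large samples from $g$ have no edges between colours.

The set $M$ will consist of a *bulk*, which carries almost all the mass, and finitely many crescents. The crescents are obtained from great circles by three successive approximations. Each parameter is fixed before the next is chosen.

### 5.2. Hiding the bulk

Choose symmetric compact sets $Q_k\subset P_k$ containing almost all the mass of $P_k$. Next choose a finite set $\mathcal A$ of unit vectors whose orthogonal hyperplanes cut $S$ into cells so small that none meets two of the $Q_k$. Give colour $k$ to the open cells that meet $Q_k$, and colour 1 to the remaining open cells.

Let $\Omega_k$ consist of the points $y$ in cells of colour $k$ with $|e\cdot y|>\rho$ for all $e\in\mathcal A$. For suitable $Q_k$ and small $\rho>0$, each $\Omega_k$ is nonempty and

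$$\sum_k\|f\mathbf 1_{\Omega_k}-f\mathbf 1_{P_k}\|_1<\varepsilon/2. \tag{4}$$

The closures $F_k$ of the $\Omega_k$ form a coloured set $F$, the bulk. Since $F$ is symmetric and has interior points, $\min h_F>0$.

**Lemma 3.** *There are finitely many pairwise disjoint, coloured great circles whose union with $F$ is a coloured set $M^{\rm circ}$ with no exposed point in $F$.*

*Proof.* Distances in this proof are geodesic. Let $z\in\partial F_k$. Then $|e\cdot z|=\rho$ for some $e\in\mathcal A$. Take a unit vector $z'$ orthogonal to $z$ and $e$. On the great circle $y=z\cos\theta+z'\sin\theta$ we have $|e\cdot y|=\rho|\cos\theta|$, so this circle meets $F$ only at $\pm z$.

Small rotations of this circle pass through all points near $z$ and stay away from $F\setminus F_k$. By compactness there is therefore an $r>0$ such that, for each $k$, every point within distance $r$ of $\partial F_k$ lies on a great circle at distance more than $2r$ from $F\setminus F_k$. We also take $r$ so small that the $F_k$ are more than $2r$ apart.

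For each $k$, choose finitely many of these circles so that every point within $r$ of $\partial F_k$ is at distance less than $r/2$ from one of them, and give them colour $k$. These conditions survive small rotations of the individual circles. Since $d\ge4$, two generic planes in $\mathbb R^d$ meet only at the origin, so we can make all the circles disjoint.

Suppose that $(u,z)$ is exposed with $z\in F_k$, and let $D$ be the distance from $u$ to $z$. A contact of another colour is more than $2r$ from $z$, so $D>r$. As $z$ is a nearest point to $u$, it lies on $\partial F_k$. Move a distance $r$ from $z$ towards $u$. The point reached is within $r/2$ of a circle. Hence $M^{\rm circ}$ has a point within $D-r/2$ of $u$, which is a contradiction. $\square$

Making the circles disjoint is the only step of the construction that fails when $d=3$.

### 5.3. Strands and sites

For each circle choose an orthonormal basis $e_1,\dots,e_d$ in which it is $z(\theta)=e_1\cos\theta+e_2\sin\theta$. Replace the circle by the $2(d-2)$ *strands*

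$$p=z(\theta)\cos\delta+e\sin\delta,\qquad e\in\{\pm e_3,\dots,\pm e_d\},$$

of the same colour. At such a point put

$$T_p=z'(\theta),\qquad N_p=-z(\theta)\sin\delta+e\cos\delta .$$

The vectors $p,T_p,N_p$ are orthonormal, and $T_{-p}=-T_p$, $N_{-p}=-N_p$.

For small $\delta>0$ the strands are pairwise disjoint, and together with $F$ they form a coloured set $M^{\rm str}$. The *sites* are the points of the strands at which $\theta$ is a multiple of $\pi/m$. Together with $F$ they form a coloured set $M^{\rm site}$.

**Lemma 4.** *One can choose $\delta$, $m$ and $c_0>0$ so that the following holds for every exposed pair $(u,p)$ of $M^{\rm site}$. The point $p$ is a site outside $F$, and the orthogonal projection $w$ of $u$ onto $\{p,T_p\}^\perp$ satisfies*

$$w\cdot N_p=u\cdot N_p>c_0,\qquad w\cdot u>0,\qquad w\cdot q>0\ \text{ for every contact } q\ne p\text{ of }u.$$

*Proof.* As $\delta\to0$ we have $M^{\rm str}\to M^{\rm circ}$. By Proposition 2 and Lemma 3, $M^{\rm str}$ has no exposed point in $F$ when $\delta$ is small.

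We claim that, for small $\delta$, its exposed pairs also satisfy $u\cdot N_p>0$. Otherwise, take exposed pairs with $\delta\to0$ and $u\cdot N_p\le0$. We may assume that the circle and the vector $e$ defining $p$ are fixed, and that $u\to u_*$. Comparing $p$ with the other strands at the same $\theta$ gives $u\cdot e=\max_{j\ge3}|u\cdot e_j|$. Since $N_p\to e$, we get $u_*\cdot e_j=0$ for all $j\ge3$. Thus $u_*$ lies on the circle and is its own unique contact in $M^{\rm circ}$. But $u_*$ is mixed by Proposition 2, and the claim follows.

Fix such a $\delta$. By compactness there is a $c_0>0$ with $u\cdot N_p>c_0$ on all exposed pairs of $M^{\rm str}$. As $m\to\infty$ we have $M^{\rm site}\to M^{\rm str}$. Hence, for large $m$, every exposed pair of $M^{\rm site}$ has $p\notin F$ and $u\cdot N_p>c_0$. In particular $w\cdot u=\|w\|^2>0$.

Any other contact $q$ is also exposed, and so is a site. Suppose first that it lies on the strand of $p$, at parameter $\theta+\phi$. Then

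$$q=p+\cos\delta\sin\phi\;T_p-\cos\delta\,(1-\cos\phi)\,z(\theta).$$

Since $z(\theta)=p\cos\delta-N_p\sin\delta$, we obtain

$$w\cdot q=\cos\delta\sin\delta\,(1-\cos\phi)\,w\cdot N_p>0.$$

If $q$ lies on another strand, we use

$$w\cdot q=h_{M^{\rm site}}(u)\,(1-p\cdot q)-(u\cdot T_p)(T_p\cdot q).$$

The first term has a positive lower bound independent of $m$, because $h_{M^{\rm site}}\ge h_F$ and the strands are disjoint. Also $|u\cdot T_p|\le\pi/(2m)$, because $p$ maximizes $u\cdot p$ among the equally spaced sites of its strand. Hence $w\cdot q>0$ for large $m$. $\square$

### 5.4. Crescents

Put $\kappa=2/c_0$. For a site $p$ and a small $\ell\in(0,1/2]$, define the arc

$$\gamma_p(s)=\Pi(p+sT_p+\kappa s^2N_p),\qquad |s|\le\ell,$$

and the *crescent*

$$H_p=\Big\{\Pi(p+sT_p+\kappa s^2N_p+\xi)\ :\ |s|\le\ell,\ \ \xi\perp p,T_p,\ \ \|\xi\|\le(\ell^2-s^2)^7\Big\}.$$

The pair $(s,\xi)$ is a smooth coordinate system on the open hemisphere centred at $p$. Since $\Pi$ is 1-Lipschitz outside the open unit ball, a point $y\in H_p$ with coordinate $s$ satisfies

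$$\|y-\gamma_p(s)\|\le(\ell^2-s^2)^7. \tag{5}$$

The *tips* of $H_p$ are $\gamma_p(\pm\ell)$. For small $\ell$ the crescents are pairwise disjoint, and $H_{-p}=-H_p$. Each crescent takes the colour of its site. Their union with $F$ is our final coloured set $M$. A crescent is *isolated* if it does not meet $F$.

**Lemma 5.** *For small enough $\ell$, every exposed pair $(u,z)$ of $M$ has the following properties.*

*(a) The point $z$ is a tip $\gamma_p(s_0)$ of an isolated crescent, and $s_0\;u\cdot\gamma_p'(s_0)>0$.*

*(b) There is a continuous family of vectors $v(s)$, $|s|\le\ell$, with*

$$v(s)\cdot\gamma_p(s)=0,\qquad v(s)\cdot\gamma_p(s')\ge(s-s')^2\quad\text{for all } s,s'. \tag{6}$$

*(c) This family satisfies $v(s_0)\cdot u>0$, and $v(s_0)\cdot q>0$ for every contact $q\ne z$ of $u$.*

*Proof.* Suppose that there are counterexamples with $\ell\to0$. Then $M\to M^{\rm site}$, and along a subsequence $(u,z)$ tends to an exposed pair $(u_*,p)$ of $M^{\rm site}$. Let $w$ be the vector that Lemma 4 assigns to this pair. Since $p$ is an isolated point of $M^{\rm site}$, eventually $H_p$ is isolated and contains $z$. We show that (a)–(c) hold eventually.

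Let $\varphi(s)=u\cdot\gamma_p(s)$. We have $\gamma_p''(0)=2\kappa N_p-p$, so $u_*\cdot\gamma_p''(0)>3$. Hence eventually $\varphi''\ge2$ on $[-\ell,\ell]$, and $\varphi(s)+\ell^2-s^2$ is convex there. With (5), this gives

$$u\cdot y\le\max\{\varphi(\ell),\varphi(-\ell)\}-(\ell^2-s^2)+(\ell^2-s^2)^7\qquad(y\in H_p).$$

So only the tips of $H_p$ can be contacts. A strictly convex function has positive outward derivative at an endpoint where it attains its maximum. This proves (a).

Now set

$$v(s)=2\Big(\frac{w}{\kappa\,w\cdot N_p}+s^2p-2sT_p\Big).$$

Then $v(s)\cdot(p+s'T_p+\kappa s'^2N_p)=2(s-s')^2$. For small $\ell$ the vector $p+s'T_p+\kappa s'^2N_p$ has length at most 2, and (b) follows.

Finally, $v(s_0)$ tends to a positive multiple of $w$, so eventually $v(s_0)\cdot u>0$. The contacts of $u$ outside $H_p$ accumulate only at contacts of $u_*$ other than $p$, and $w$ has positive inner product with each of those. The only other possible contact is the opposite tip of $H_p$, which is covered by (6). This proves (c). $\square$

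We fix such an $\ell$ and write $h=h_M$.

### 5.5. The density and its samples

The *depth* of a point of $H_p$ below the tip $\gamma_p(s_0)$ is $t=|s-s_0|$. Note that $\ell^2-s^2\le t$. Put $t_0=\min(\ell/4,1/32)$.

We define a probability density $\psi_p$ on $H_p$ as follows. Draw $s$ from a smooth positive density on $(-\ell,\ell)$ for which the depth below either tip has distribution function

$$G(t)=e^{-1/t}\qquad(0<t\le2t_0).$$

Then set $\xi=(\ell^2-s^2)^7\xi_0$. Here $\xi_0$ is independent of $s$ and has a smooth radial density on $\{p,T_p\}^\perp$ that is positive exactly on the open unit ball. The same choices are used at every site. The factor $e^{-1/t}$ vanishes faster than any power of $t$, so $\psi_p$, extended by zero, is $C^\infty$.

Choose also even smooth functions $f_k\ge0$ that are positive exactly on $\Omega_k$ and close to $f\mathbf 1_{\Omega_k}$ in $L^1$. To obtain them, cut off $f$, mollify, and add a small smooth function that is positive exactly on $\Omega_k$.

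Let $g$ be the normalization of $\sum_kf_k+\zeta\sum_p\psi_p$, with $\zeta>0$ small. Then $g$ is even and smooth, and its support is $M$. By (4) we can arrange that (3) holds and, if $f$ is bounded, that $\sup g\le\sup f+\varepsilon$. On an isolated crescent, $g$ is proportional to $\psi_p$.

Consider points $x_j\in M$ and perturbed points $\tilde x_j\in\mathbb R^d$. For $y=\pm x_j$ we write $\tilde y=\pm\tilde x_j$, and we give $\tilde y$ the colour of $y$. We call these data *regular* if the following holds for each tip of each isolated crescent $H$, and each $y\in X_\pm\cap H$ of depth $t\le t_0$ below that tip.

- **(R1)** We have $t>0$ and $\|\tilde y-y\|\le(2t)^7$.
- **(R2)** The number of other points of $X_\pm\cap H$ with depth in $[t-t^3,t+t^3]$ is at most the number with depth less than $t-2t^3$.

**Lemma 6.** *Let $x_1,\dots,x_n$ be drawn independently from $g$. With probability tending to one, the data are regular for every perturbation with $\max_j\|\tilde x_j-x_j\|\le(\log n)^{-7}$.*

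*Proof.* There are finitely many tips, so fix one. The probability that some depth is at most $1/(2\log n)$ is at most $n\cdot n^{-2}$ for large $n$. Outside this event (R1) holds.

Each $x_j$ contributes at most one point to $X_\pm\cap H$. Condition on the number of these points, and let $t_1<t_2<\cdots$ be their depths. With $G$ denoting the full distribution function of the depth, the numbers $U_r=G(t_r)$ are uniform order statistics. Given $U_{2r}$, the preceding $2r-1$ values form a uniform sample from $[0,U_{2r}]$. Therefore

$$\Pr\big[U_r\ge(1-\omega)U_{2r}\big]\le\binom{2r-1}{r}\omega^r\le(4\omega)^r\qquad(0<\omega<1). \tag{7}$$

Suppose that (R2) fails at depth $t$, and that exactly $r-1$ depths are less than $t-2t^3$. Then $[t-2t^3,t+t^3]$ contains at least $r+1$ depths, and so contains both $t_r$ and $t_{2r}$. It follows that $t\le2t_r$ and

$$\frac{U_r}{U_{2r}}\ge\exp\Big(\frac{-3t}{(1-2t^2)(1+t^2)}\Big)\ge1-4t.$$

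Fix an integer $r_0$ and a number $\omega\le1/8$. Since $4t\le1/8$, (7) shows that failures with $r>r_0$ have total probability at most $2^{-r_0}$. With probability tending to one, $t_{r_0}$ exists and is at most $\omega/8$. On that event a failure with $r\le r_0$ has $4t\le\omega$, so these failures have total probability at most $8\omega$. Let $n\to\infty$, and then let $r_0\to\infty$ and $\omega\to0$. $\square$

### 5.6. Proof of separation

The next proposition is deterministic. Its proof constructs a linear functional that vanishes on the left side of (2) and is positive on the right side.

**Proposition 7.** *There is an $\eta\in(0,1)$ such that, for any regular data with $\max_j\|\tilde x_j-x_j\|\le\eta$, every $\eta$-shallow axial representation of a point $\tilde x_i$ uses only neighbours of its own colour.*

*Proof.* Suppose that there is a sequence of counterexamples with $\eta\to0$. We suppress the index of the sequence and write $x=x_i$. Passing to a subsequence, we may assume that $x\to z$, that the axis $u$ tends to $u_*$, and that $x$ and one of its neighbours have fixed, different colours.

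We first locate $z$. Let $A$ be the sum of the weights in (2). Taking norms gives $1-\eta\le(1+\eta)(A+b)$. Since $0<h(u)-\eta\le1$ eventually, we get

$$u\cdot\tilde x\ge(h(u)-\eta)(A+b)\ge(h(u)-\eta)\frac{1-\eta}{1+\eta}.$$

Thus $z$ is a contact of $u_*$. By shallowness and Proposition 2, the neighbours approach the set of contacts of $u_*$ uniformly. One of them has a different colour from $z$, so $(u_*,z)$ is exposed. Let $H=H_p$, $s_0$ and $v(\cdot)$ be given by Lemma 5.

All contacts of $u_*$ are tips, so there are finitely many. Fix a small closed ball around $z$ that contains no other contact and meets $M$ only within $H$. Call a neighbour $\tilde y$ *local* if $y$ lies in this ball, and *remote* otherwise. There is at least one remote neighbour. The depths of the local neighbours below $z$ tend to zero uniformly.

Let $x$ have coordinate $s$ and depth $t$, so that $t\to0$. By (5) and (R1), a point $y\in X_\pm\cap H$ with coordinate $s'$ and depth $\tau\le t_0$ satisfies

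$$\|\tilde y-\gamma_p(s')\|\le129\,\tau^7. \tag{8}$$

Define

$$v=v(s)-\frac{v(s)\cdot\tilde x}{z\cdot\tilde x}\,z.$$

Then $v\cdot\tilde x=0$. By (6) and (8), $v=v(s)+O(t^7)$, so $v\to v(s_0)$. Lemma 5(c) now shows that eventually $v\cdot u>0$, and that $v\cdot\tilde y>0$ for all remote neighbours. Applying $v$ to (2), we obtain

$$\sum_{\tilde y\ \rm local}a(\tilde y)\;v\cdot\tilde y<0. \tag{9}$$

We show that this sum is eventually nonnegative. By (6) and (8), a local neighbour of depth $\tau$ satisfies

$$v\cdot\tilde y\ge(\tau-t)^2-C(\tau^7+t^7),$$

where $C$ is constant along the sequence. Call the neighbour *close* if $|\tau-t|\le t^3$. A close neighbour has $\tau\le2t$, and so

$$v\cdot\tilde y\ge-129\,C\,t^7. \tag{10}$$

Any other local neighbour has $\max(\tau,t)\le2|\tau-t|^{1/3}$. Its error term is therefore at most $256\,C|\tau-t|^{7/3}$, and eventually

$$v\cdot\tilde y\ge\tfrac12(\tau-t)^2\ge\tfrac12t^6. \tag{11}$$

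By (R2), we can assign to the close neighbours $\tilde y$ distinct partners $y'\in X_\pm\cap H$ of depth less than $t-2t^3$. No partner equals $\pm x$. By Lemma 5(a) and $u\to u_*$, the function $u\cdot\gamma_p$ decreases with depth at a rate of at least some fixed $c_1>0$ near the tip. The depths of $y$ and $y'$ differ by more than $t^3$, so (8) gives

$$u\cdot\tilde y'-u\cdot\tilde y\ge c_1t^3-O(t^7)>0.$$

The representation is axial, so $a(\tilde y')\ge a(\tilde y)>0$. Thus $\tilde y'$ is a local neighbour that is not close. By (10) and (11), the pair contributes at least

$$a(\tilde y)\big(\tfrac12t^6-129\,C\,t^7\big)\ge0$$

to the sum in (9). All unpaired terms are positive by (11). This contradicts (9). $\square$

**Theorem 8.** *Under Assumption 1, for every $\varepsilon>0$ there are a coloured set $M$, an even $C^\infty$ probability density $g$ with support $M$ satisfying (3), and a constant $\beta>0$ with the following property. Let $x_1,\dots,x_n$ be drawn independently from $g$. On a Borel event of probability tending to one, no $\beta n$-admissible solution of (1), for any point, any penalty and any $\lambda\ge0$, joins two different colours.*

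*On the same event, the conclusion remains true after the points are moved arbitrarily within $\mathbb R^d$ by at most $(\log n)^{-7}$. If $f$ is bounded, one can also require $\sup g\le\sup f+\varepsilon$.*

*Proof.* Take $M$, $g$ and $\eta$ as above. Cover $M$ by finitely many open Euclidean balls of radius $\eta/8$ centred in $M$. Each has positive probability; let $2\beta_0$ be the least of these probabilities. With probability tending to one, each ball contains more than $\beta_0n+1$ sample points, and the event in the proof of Lemma 6 holds. Put $\beta=\beta_0\eta^2/9$, and let $n$ be so large that $(\log n)^{-7}\le\eta/4$.

By Proposition 7, it suffices to show that every nonzero $\beta n$-admissible solution is $\eta$-shallow. Let $\nu$ be given by Proposition 1, put $u=\Pi(\nu)$, and suppose that some neighbour satisfies $u\cdot\tilde y<h(u)-\eta$.

One of the balls contains a contact of $u$. It supplies more than $\beta_0n$ points $\tilde x_j$, with $j\ne i$, such that $u\cdot\tilde x_j\ge h(u)-\eta/2$. By Proposition 1(iii), all of them are neighbours. The solution therefore has more than $\beta n$ nonzero coefficients.

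It remains to exclude an elastic net with $\alpha\le\beta n$. For this penalty, every neighbour $\tilde y'$ satisfies $\nu\cdot\tilde y'=1+\alpha a(\tilde y')$. In particular $\nu\cdot\tilde y\ge1$, which gives $h(u)>\eta$ and $\|\nu\|\ge1$. The points $\tilde x_j$ found above then satisfy $\nu\cdot\tilde x_j\ge1+\eta/2$. Hence $\alpha a(\tilde x_j)\ge\eta/2$ and $u\cdot\tilde x_j\ge\eta/2$. By Proposition 1(i) and (ii),

$$2\alpha\ge\alpha\,u\cdot\tilde x_i\ge\beta_0n\,\eta^2/4.$$

So $\alpha>\beta n$, which is a contradiction. $\square$

For $f\equiv1$ we have $g\le1+\varepsilon$. A sample from $g$ is then obtained from a uniform sample by keeping each point $x$ with probability $g(x)/(1+\varepsilon)$. The expected fraction discarded is less than $\varepsilon$.

**Corollary 9.** *Let $d\ge2$. The SSC graph of an independent sample is connected with probability tending to one for every density on $S$ if and only if $d\le3$.*

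*Proof.* For $d\ge4$ apply Theorem 8. For $d\in\{2,3\}$ and $n>d$, it is proved in [8, Sec. 5.4 and Theorem 9] that the graph is connected whenever any $d$ of the points are linearly independent and no $d+1$ of them, with any choice of signs, lie on an affine hyperplane. A sample from a density satisfies these conditions almost surely. $\square$

On independent subspaces SSC represents every point within its own subspace [4], so the same threshold applies to such unions.

### 5.7. Generic densities

The density in Theorem 8 was specially built, and its support has gaps. If we ask only for failure along a subsequence of sample sizes, neither feature is needed. Let $\mathcal D$ be the complete metric space of even probability densities on $S$, with the $L^1$ distance.

**Theorem 10.** *Let $d\ge4$ and fix a nonnegative sequence $k_n=o(n)$. There is a dense $G_\delta$ subset of $\mathcal D$ whose members are positive almost everywhere and have the following property. Along some deterministic sequence of sample sizes $n\to\infty$, almost surely, the largest component of every graph formed from $k_n$-admissible solutions has $o(n)$ nodes. This applies in particular to the SSC graph.*

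*Proof.* Let $\mathcal O_j$ consist of those $f$ for which there are an $n\ge j$ and a Borel set $E\subset S^n$ with two properties: $\Pr_f(E)>1-2^{-j}$, and on $E$ all components of all the graphs in question have at most $n/j$ nodes. The set $\mathcal O_j$ is open, because $|\Pr_f(E)-\Pr_{f'}(E)|\le n\|f-f'\|_1$.

It is also dense. Given $f$, divide $S$ into $4j$ symmetric sets of equal probability, and apply Theorem 8 with any $\varepsilon<1/(4j)$. Each colour has probability less than $1/(2j)$ under $g$, and $k_n\le\beta n$ for large $n$. By the law of large numbers, $g\in\mathcal O_j$.

Let $\mathcal V_j$ consist of the densities whose zero set has measure less than $1/j$. Mixing with the uniform density shows that $\mathcal V_j$ is dense. To see that its complement is closed, take a convergent sequence in the complement and pass to a subsequence that converges almost everywhere. The limit vanishes almost everywhere on the upper limit of the zero sets, which has measure at least $1/j$.

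By Baire's theorem, $\bigcap_j(\mathcal O_j\cap\mathcal V_j)$ is a dense $G_\delta$ set. For each of its members, apply the Borel–Cantelli lemma to the events supplied by the $\mathcal O_j$. $\square$

## 6. A counterexample for dense representations

On a single subspace one can escape Theorem 8 by giving each point more than $\beta n$ neighbours. On dependent subspaces this can create false edges. Consider

$$L_\theta=\{(y\cos\theta,\ y\sin\theta):y\in\mathbb R^d\}\subset\mathbb R^{2d},\qquad\theta\in\{-\theta_0,0,\theta_0\},$$

where $0<\theta_0<\pi/4$. Any two of these subspaces meet only at the origin. We identify each with $\mathbb R^d$ through $y$.

**Theorem 11.** *Let $d\ge4$, let $g$ be the density constructed for Theorem 8, and let $\theta_0>0$ be a sufficiently small constant depending on $g$. Draw $n$ independent points from $g$ on each of the three subspaces. With probability tending to one:*

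*(i) every graph obtained from (1), with any penalties and any values of $\lambda\ge0$, either joins two different subspaces or splits the points of $L_0$ into at least $K$ components;*

*(ii) the SSC graph has no edge between different subspaces.*

*Proof.* Choose $\theta_0$ with $1-\cos\theta_0\le\eta/2$, and use the balls from the proof of Theorem 8. Each ball $B$ contains a point $y_B$ at which $g>0$, and each sample becomes dense near $y_B$. With probability tending to one, therefore, $y_B$ lies in the convex cone generated by the sample points of $L_{\theta_0}$ in $B$, and also in the cone generated by those of $L_{-\theta_0}$. We may also assume that the sample on $L_0$ is regular and contains all $K$ colours.

Suppose that a point of $L_0$ has a nonzero solution that uses only points of $L_0$. Write the vector of Proposition 1 as $\nu=(\nu',\nu'')$. By part (ii) of that proposition, $\nu'\ne0$. The first $d$ coordinates then give an axial representation within $L_0$, with axis $u=\Pi(\nu')$.

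Let $B$ be a ball containing a contact of $u$. If $\nu''\cdot y_B\ge0$, some sample point $y\in B$ of $L_{\theta_0}$ has $\nu''\cdot y\ge0$. Otherwise, some sample point $y\in B$ of $L_{-\theta_0}$ has $\nu''\cdot y<0$. In both cases the corresponding data point $y^*\in\mathbb R^{2d}$ satisfies

$$\nu\cdot y^*\ge\|\nu'\|\,(h(u)-\eta/4)\cos\theta_0\ge\|\nu'\|\,(h(u)-\eta).$$

The point $y^*$ is not a neighbour. By Proposition 1(iii), every neighbour therefore has inner product at least $\nu\cdot y^*$ with $\nu$. So the representation is $\eta$-shallow, and by Proposition 7 it stays within one colour. This proves (i).

For (ii), note that each sample, with any one point deleted, is $o(1)$-dense in $M$ with probability tending to one. Its symmetric convex hull then has support function at least $(1-o(1))h$. Hence every point of $M$ has a representation by these points with $L^1$ norm less than $1/\cos\theta_0$.

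Suppose that an SSC solution for $x_i$ uses another subspace. Project the constraint orthogonally onto the subspace of $x_i$. Each point from another subspace becomes $\cos\theta_0$ or $\cos2\theta_0$ times a point of $M$. Substituting the representations just described gives a feasible solution of strictly smaller $L^1$ norm, which is a contradiction. $\square$

## 7. Conclusion

The threshold that Nasihatkon and Hartley found for finite configurations also governs random samples. In dimensions 2 and 3 the SSC graph is almost surely connected for every density. From dimension 4 onwards, smooth densities on which it stays disconnected are dense in total variation, and a generic density is broken into small components at infinitely many sample sizes. No choice of symmetric convex penalty in (1) gives the correct components for all distributions on unions of subspaces.

A method with such a guarantee must therefore add something else. One possibility is to merge components that span the same subspace, which succeeds for noiseless data in general position once false edges are excluded [5, 11]. Our results do not cover penalties that couple the representations of different points [13], nonconvex or greedy methods, or graphs assembled from several dictionaries [1].

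We have not shown that the individual colour classes are connected, and we make no claim about the exactly uniform distribution or about noise that leaves the subspace. The constants $\beta$ and $\theta_0$ come from compactness arguments. Estimating them, and the sample size at which the separation appears, remains open.
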